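# The Minimax Sample Complexity of Reinforcement Learning with Verifiable Rewards at Every Relative Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of reinforcement learning with verifiable rewards depends on the *relative budget* $\xi=H/\mathbb E[T]$, the ratio of the token budget to the base policy's mean time-to-solution. Wachi et al. (2026) bound the gap to the best policy in a $\chi^2$ trust region by $O(H\log|\mathcal R|/(qn))$. Here $\mathcal R$ is the reward class, $n$ is the number of rollouts, and $q$ is the order of the base success probability. We determine the minimax behavior of this problem. We first show that the minimax return is given, with the exact asymptotic constant, by an entropy minimization over mixture decompositions of the base reward distribution. We then show that the minimax gap changes sign at $n\asymp\log|\mathcal R|/(q\log(e/q))$. Above this threshold, base-policy rollouts suffice to *beat* the comparator. Below it, even adaptive rollouts fall short. We also find, up to constant factors, the offline and online sample complexity of reaching a target time-to-solution, and we obtain exact constants for binary terminal rewards.

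## 1. Introduction

Reinforcement learning with verifiable rewards (RLVR) trains a large language model (LLM) on automatically checked reasoning traces. Whether this works depends on how the token budget $H$ compares with the number of tokens $T$ that the base model needs.

Wachi et al. (2026) quantify this dependence through $\xi=H/\mathbb E[T]$. Their main result, Theorem 5.2, evaluates an upper bound of Setlur et al. (2025) in three regimes of $\xi$. It concerns one algorithm and has no accompanying information-theoretic lower bound. It therefore leaves open which of the predicted difficulties belong to the learning problem itself.

We answer this question in the same model. Write $d$ for $\log|\mathcal R|$ and $f$ for the left-tail profile of $T/\mathbb E[T]$. Our results are the following.

**An exact minimax formula** (Theorem 4.3). The best return that can be guaranteed from $n$ rollouts is asymptotically $V(d/n)$, for an explicit convex function $V$. The offline and online formulas differ only in replacing an average by a maximum.

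**A threshold in all three regimes** (Theorem 5.1). Fix the trust-region radius and the confidence level.

- **Deficient** ($\xi\to0$): beating the comparator takes $\Theta\big(d/(f(\xi)\log(1/f(\xi)))\big)$ rollouts. The earlier bound is still vacuous at this sample size.
- **Balanced** ($\xi=\Theta(1)$): the gap becomes $-\Omega(H)$ after $\Theta(d)$ rollouts.
- **Ample** ($\xi\to\infty$): $\Theta(d)$ rollouts still suffice, so a generous budget does not raise the threshold.

| Regime | Gap bound (Wachi et al., Thm. 5.2) | Rollouts for half of the comparator's gain (Wachi et al., Thm. 6.3) | Rollouts to exceed its whole gain (this paper) |
|---|---|---|---|
| Deficient | $Hd/(f(\xi)n)$ | $d/f(\xi)^{3/2}$ | $\Theta\big(d/(f(\xi)\log\frac1{f(\xi)})\big)$ |
| Balanced | $Hd/n$ | $d$ | $\Theta(d)$ |
| Ample | $Hd/n$ | $\xi d$ | $\Theta(d)$ |

**Learning curves beyond the threshold** (Theorems 6.1 and 6.3). We give matching upper and lower bounds on the cost of reaching a target time-to-solution, both offline and online. We also solve the minimax problem for binary terminal rewards, a setting that Wachi et al. leave open.

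## 2. Related Work

**Sample complexity of RLVR.** The closest works are Wachi et al. (2026) and Setlur et al. (2025), whose model we use. For binary rewards and linear autoregressive models with a margin, Mousavi-Hosseini and Erdogdu (2026) obtain query bounds that are optimal up to logarithms. Both they and Rajaraman et al. (2026) show that adaptivity can turn the product of a coverage cost and an accuracy cost into a sum. Corollary 6.2 exhibits the same effect for length-shaped rewards. Huang et al. (2026) prove coverage-based guarantees for practical policy optimization. These three works assume structure on the policy class and do not determine the dependence on the relative budget. Zhao et al. (2025) derive fast rates for regularized objectives from curvature, and Proposition 5.3 adapts that idea.

**Information-theoretic tools.** Our proofs combine several established ideas. Charging errors to a total information gain of $\log|\mathcal R|$ follows Haussler et al. (1994). Trading reward against estimation loss in a minimax step is the estimation-to-decisions principle of Foster et al. (2021, 2023). Splitting a prior into posteriors comes from Aumann and Maschler (1995) and Kamenica and Gentzkow (2011). Our random reward class uses soft covering (Wyner, 1975; Han and Verdú, 1993). Our contribution is to show that the resulting upper and lower bounds meet, including for adaptive learners, and to evaluate them as functions of $\xi$.

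## 3. Preliminaries and Problem Statement

### 3.1 Reasoning Model and Learning Protocols

A prompt $x$ is drawn from a distribution $\rho$ on a countable set. A policy generates a trace $\tau=(x,a_1,\dots,a_H)$ over a finite vocabulary. Every distribution on traces can be generated token by token, so we identify a policy with its trace distributions $\pi(\cdot\mid x)$.

Let $T(\tau)\ge1$ be the index of the token that completes a correct solution, if generation were allowed to continue indefinitely. Each step from $T$ to $H$ earns reward one. The return and the objective are
$$R^\star(\tau)=H+1-\bar T(\tau),\qquad \bar T:=\min\{T,H+1\},\qquad J(\pi):=\mathbb E_{\rho,\pi}[R^\star].$$
We also write $\mathrm{Time}(\pi):=\mathbb E_{\rho,\pi}[\bar T]=H+1-J(\pi)$.

The learner knows $\rho$, a base policy $\pi_b$, and a finite class $\mathcal R\ni R^\star$ of return functions with values in $\mathcal Y=\{0,\dots,H\}$. We assume $\log|\mathcal R|\le d$, where $d\ge1$. In round $i=1,\dots,n$, a fresh prompt $x_i\sim\rho$ arrives, and the learner observes one trace $\tau_i$ together with $R^\star(\tau_i)$.

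- In the **offline** protocol, $\tau_i\sim\pi_b(\cdot\mid x_i)$.
- In the **online** protocol, the learner chooses $\tau_i$ using $x_i$ and the past. This includes offline learning and iterated on-policy RL.

The learner finally outputs a policy $\hat\pi$. The symbol $\bullet$ stands for either "off" or "on".

**Notations.** Logarithms are natural, $\mathsf h$ is the binary entropy, and $\phi(a):=a\log(e/a)$. On $[0,1]$ the function $\phi$ is increasing, $a\le\phi(a)\le1$, and $\phi(sa)\ge s\phi(a)$ for $s\in[0,1]$. Moreover $\mathsf h\le\phi$, and $\mathsf h(a)\ge\phi(a)/3$ for $a\le1/2$. The constants $c,C>0$ and those hidden by $\lesssim$ and $\asymp$ depend only on the parameters of Assumption 4.1, including $f$, and on $\kappa$ where it appears. They never depend on $H,\xi,d,n$ or $\delta$.

### 3.2 The Existing Sub-optimality Bound

Let $\Pi_\kappa$ be the set of policies $\pi\ll\pi_b$ with $\mathbb E_{\rho,\pi_b}[(\pi/\pi_b-1)^2]\le\kappa$, and let $\bar\pi_\kappa$ maximize $J$ over $\Pi_\kappa$. Under additional conditions on $\kappa$ and on the comparator's per-prompt divergences, Theorem 5.2 of Wachi et al. states that, with probability $1-\delta$,
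$$J(\bar\pi_\kappa)-J(\hat\pi)\lesssim\frac{H\log(|\mathcal R|/\delta)}{c_0\,n}.\tag{1}$$
Their coefficient is $c_0=\Theta(f(\xi))$ in the deficient regime and $c_0=\Theta(1)$ otherwise. The policy $\hat\pi$ comes from the pessimistic algorithm of Setlur et al. The radius $\kappa$ specifies the comparator and does not constrain that algorithm's output. We use the same convention, and we treat constrained outputs in Proposition 5.3.

## 4. The Minimax Framework

### 4.1 Relative Budget and Assumptions

Fix $\xi>0$ and put $\mu:=H/\xi$. As in Wachi et al., $\rho$ is restricted to prompts whose relative budget is within a factor of two of $\xi$.

**Assumption 4.1 (Regular time-to-solution).** Fix constants $z_0\in(0,1]$, $c_-,c_+,c_2>0$ and $D\ge1$. Fix a nondecreasing $f:(0,z_0]\to(0,1]$ with $f(0+)=0$ and $f(z)\le Df(z/2)$. At every prompt, the law of $T$ under $\pi_b$ is *regular*, meaning that
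$$\mu/2\le\mathbb E[T]\le2\mu,\qquad \mathbb E[T^2]\le c_2\mu^2,$$
$$c_-f(t/\mu)\le\mathbb P[T\le t]\le c_+f(t/\mu)\quad\text{for }1\le t\le z_0\mu.$$

Up to a change of constants, this follows from Assumptions 4.2 and 4.3 of Wachi et al., read with two conventions. We require $t\ge1$ because $T$ is an integer, and we take $f(0)=0$ to include continuity at zero. Their non-degeneracy condition (Assumption 4.4) is not needed.

We use the following quantities throughout:
$$\bar z:=\min\{\xi,z_0\},\qquad q:=f(\bar z),\qquad \sigma_\xi:=\sqrt q\,\min\{H,\mu\},$$
$$p(u):=\max\{u/\xi,\;u^2f(u)\}\quad\text{for }0<u\le\bar z.$$
The base success probability is of order $q$, and $\sigma_\xi$ is the scale of the standard deviation of the return.

### 4.2 The Exact Minimax Return

**Definition 4.2 (Entropy frontier).** A *splitting* of a law $\nu$ on $\mathcal Y$ is a finite family $S=(w_j,Q_j)_j$ of positive weights and laws with $\nu=\sum_jw_jQ_j$. With $\mathrm{Ent}$ denoting Shannon entropy, set
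$$m(S):=\max_j\mathbb E_{y\sim Q_j}[y],\qquad \mathcal E_{\rm off}(S):=\sum_jw_j\mathrm{Ent}(Q_j),\qquad \mathcal E_{\rm on}(S):=\max_j\mathrm{Ent}(Q_j).$$
For a nonempty convex set $\mathcal P$ of laws on $\mathcal Y$ and $\varepsilon\ge0$, define
$$V_\bullet(\varepsilon):=\inf\Big\{\sum_k\alpha_km(S_k)\ :\ \sum_k\alpha_k\mathcal E_\bullet(S_k)\le\varepsilon\Big\}.$$
The infimum is over finite probability vectors $(\alpha_k)$ and splittings $S_k$ of members of $\mathcal P$. For $B\in[1,\infty]$, define $\mathcal E^B_\bullet$ and $V^B_\bullet$ in the same way from the truncated entropy
$$\mathrm{Ent}_B(Q):=\inf_{\widehat Q}\mathbb E_{y\sim Q}\min\{B,\log(1/\widehat Q(y))\},$$
where $\widehat Q$ ranges over laws on $\mathcal Y$. The case $B=\infty$ is Shannon entropy.

One can read $Q_j$ as the learner's remaining uncertainty about the return of trace $j$. Then $m(S)$ is the best return it can secure, and $\mathcal E_\bullet(S)$ is the information supplied by one more rollout.

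**Theorem 4.3 (Minimax return).** Call a return function *admissible* if its law under $\pi_b(\cdot\mid x)$ lies in $\mathcal P$ for every $x$. The following statements hold in either protocol.

(a) Some learner achieves $\mathbb E[J(\hat\pi)]\ge V_\bullet(d/n)$ whenever $R^\star$ is admissible. For each finite $B\ge1$ and $\delta\in(0,1)$, some learner likewise achieves, with probability at least $1-\delta$,
$$J(\hat\pi)\ge V^B_\bullet\Big(\frac{2d+2B\log(1/\delta)}n\Big).$$

(b) Let $\gamma\in(0,1]$, $\ell:=\log\lceil(8nH/\gamma)^2\rceil$, and $\sqrt d\ge\sqrt{n\varepsilon}+2\ell$. There are $\rho$, $\pi_b$ and a class $\mathcal R$ of admissible functions, with $\log|\mathcal R|\le d$, such that every learner has
$$\mathbb E[J(\hat\pi)]\le V_\bullet(\varepsilon)+\gamma\quad\text{for some }R^\star\in\mathcal R.$$

The proof is in Appendix A. The function $V_\bullet$ is convex, and hence continuous on $(0,\infty)$. So for fixed $H$ and $\mathcal P$, the minimax expected return converges to $V_\bullet(\varepsilon)$ as $n\to\infty$ with $d/n\to\varepsilon>0$.

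## 5. Minimax Sub-optimality Gap Across Relative Budget Regimes

### 5.1 A Threshold for Beating the Comparator

**Theorem 5.1 (Threshold at every relative budget).** Fix any $\kappa>0$. There are $c,C>0$ such that the following statements hold for all $\xi$ and $H$ with $\min\{H,\mu\}\ge C$.

(a) Suppose that
$$n\ge C\Big(\frac d{q\log(e/q)}+\frac{\log(1/\delta)}q\Big).$$
Then some offline learner satisfies, on every instance obeying Assumption 4.1 and with probability at least $1-\delta$,
$$J(\bar\pi_\kappa)-J(\hat\pi)\le-c\,\sigma_\xi.$$

(b) Suppose that $d\ge C\log^2(2H/q)$ and $n\le cd/(q\log(e/q))$, and take any regular law. There are $\rho,\pi_b,\mathcal R$, with $\log|\mathcal R|\le d$, such that $T$ has this law at every prompt and for every member of $\mathcal R$, and every online learner has
$$\mathbb E[J(\bar\pi_\kappa)-J(\hat\pi)]\ge c\,\sigma_\xi\quad\text{for some }R^\star\in\mathcal R.$$

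The proof is in Appendices B.2 and B.3. The gap never exceeds $H$, so part (a) implies (1) for our learner at every $n$. Past the threshold it replaces the positive right-hand side of (1) by a negative one. It needs neither a small $\kappa$ nor any condition on the comparator.

Part (b) holds for every prescribed regular law. Hence no further assumption on the distribution of $T$ can lower the threshold.

The logarithm has a simple origin. While successes remain unpredictable, a rollout carries about $q\log(1/q)$ nats of information about $R^\star$, and only $d$ nats are available in total.

### 5.2 Guarantees for Simple Learners

The learner of Theorem 4.3 solves a game over the whole reward class. Much of its benefit is available from a single fit. Let $\widehat R\in\mathcal R$ be any function that agrees with the offline data. The first rule below is a quantilizer in the sense of Taylor (2016).

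**Proposition 5.2 (Fit and filter).** Suppose Assumption 4.1 holds and $1/\mu\le u\le\bar z$. Let $\hat\pi(\cdot\mid x)$ be $\pi_b(\cdot\mid x)$ conditioned on its top $c_-f(u)/2$ fraction according to $\widehat R$, with randomization at the boundary. If
$$n\ge C\,\frac{d+\log(1/\delta)}{f(u)\,p(u)},$$
then $\mathrm{Time}(\hat\pi)\le2u\mu$ with probability at least $1-\delta$.

**Proposition 5.3 (Staying in the trust region).** Let $\sigma_b^2:=\mathbb E_\rho[\mathbb V_{\pi_b}[R^\star\mid x]]>0$, and suppose that $\sqrt\kappa\,\mathbb E_{\pi_b}[R^\star\mid x]\le\sigma_b$ for all $x$. Let $\hat\pi$ maximize $\mathbb E_{\rho,\pi}[\widehat R]$ over $\Pi_\kappa$. With probability at least $1-\delta$,
$$J(\bar\pi_\kappa)-J(\hat\pi)\le\frac{2\sqrt\kappa\,H^2\,(d+\log(1/\delta))}{\sigma_b\,n}.$$

The proofs are in Appendices B.1 and B.4. In the setting of Theorem 5.1 we have $\sigma_b\gtrsim\sigma_\xi$ (Appendix B.3). In the deficient regime, Proposition 5.3 therefore improves (1) by a factor of order $\sqrt{\kappa f(\xi)}$ without leaving $\Pi_\kappa$.

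## 6. Learning Curves of Offline and Online RL

### 6.1 Sample Complexity for a Target Time-to-Solution

Once the comparator is beaten, the natural goal is to reach $\mathrm{Time}(\hat\pi)\le z\mu$ for small $z$. This raises the relative budget, measured with truncated time, from $\xi$ to $\xi/z$. Define
$$I_{\rm off}(u):=f(u)\,\phi(p(u)),\qquad I_{\rm on}(u):=\phi\big(\min\{f(u),p(u)\}\big),$$
$$N_\bullet(z):=\sup_{z\le u\le\bar z}\frac{u}{z\,I_\bullet(u)}.$$

**Theorem 6.1 (Optimal learning curves).** There are $c,C>0$ such that the following statements hold in either protocol for $C/\mu\le z\le c\bar z$.

(a) If $n\ge C\,dN_\bullet(z)$, some learner achieves $\mathbb E[\mathrm{Time}(\hat\pi)]\le z\mu$ on every instance obeying Assumption 4.1.

(b) Suppose that a regular law with mean $\mu$ exists, $d\ge C\log^2(2nH)$, and $n\le c\,dN_\bullet(z)$. Then every learner has $\mathbb E[\mathrm{Time}(\hat\pi)]>z\mu$ on some instance obeying Assumption 4.1 with constants $(c_-/2,\,2c_+,\,c_2+8c_+)$.

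The proof is in Appendices C.1–C.3. The two quantities $f(u)$ and $p(u)$ describe different obstacles. Traces that finish within $u\mu$ tokens have mass about $f(u)$, so they are hard to find. Among traces that look this fast, a fraction $p(u)$ of slow ones is enough to spoil the mean. The supremum over $u$ accounts for difficulty that is concentrated on a fraction $z/u$ of the prompts.

### 6.2 Concrete Rates for Gamma-Type Tails

A gamma law of shape $K$, rounded up to an integer, is regular with $f(z)=z^K$.

**Corollary 6.2 (Product versus sum).** Let $f(z)=z^K$ with $K\ge1$, and put $G:=\min\{\xi/z,\,z^{-K-2}\}$. Then
$$N_{\rm off}(z)\asymp\frac{z^{-K}\,G}{\log(eG)},\qquad \frac{z^{-K}+G}{\log\big(e(z^{-K}+G)\big)}\lesssim N_{\rm on}(z)\le z^{-K}+G.$$

See Appendix C.4 for the proof. In particular, Proposition 5.2 is optimal offline up to one logarithm for these tails.

Starting from $\xi\asymp1$, reaching relative budget $\xi'$ costs $d\,\xi'^{K+1}$ rollouts offline and $d\,\xi'^K$ online, up to logarithms. For comparison, summing the per-iteration costs in Theorem 6.4 of Wachi et al. gives $\widetilde O(d\,\xi'^3)$. That theorem assumes that *every iterate* has a gamma time-to-solution. Our online bound constrains only the base policy, and it is smaller for $K<3$. For $K>3$, our lower bound shows that Assumption 4.1 alone cannot yield a cubic rate.

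### 6.3 Exact Constants for Binary Rewards

Theorem 4.3 also covers a terminal reward in $\{0,1\}$.

**Theorem 6.3 (Binary rewards).** Let $\mathcal P$ consist of the laws on $\{0,1\}$ with success probability at least $q_b\in(0,1/2]$. Then
$$1-V_{\rm off}(\varepsilon)=\frac{\varepsilon}{4q_b\log2}\quad\text{for }\varepsilon\le2q_b\log2,$$
$$1-V_{\rm on}(\varepsilon)=\frac{(1-q_b)\,\varepsilon}{\mathsf h(q_b)}\quad\text{for }\varepsilon\le\mathsf h(q_b).$$

The proof is in Appendix C.5. Thus the expected failure probability can always be brought down to
$$\frac{\log_2|\mathcal R|}{4q_bn}\ \text{ offline},\qquad \frac{(1-q_b)\log|\mathcal R|}{\mathsf h(q_b)\,n}\ \text{ online},$$
and neither constant can be improved. In the deficient regime $q_b\asymp f(\xi)$. At $q_b=1/2$, both expressions reduce to the classical prediction bound $\log_2|\mathcal R|/(2n)$ (cf. Haussler et al., 1994).

## 7. Conclusion and Future Work

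We have identified the minimax return of RLVR with a finite reward class, and we have derived tight sample complexities at every relative budget. The deficient regime is intrinsically hard, though less so than (1) suggests. Beating a fixed trust region is no harder in the ample regime than in the balanced one. Adaptive rollouts leave the order of this threshold unchanged, but they give polynomial savings beyond it.

The results are statistical and count only verified rollouts. Our optimal learner knows $\mathcal P$ and need not be computationally efficient. The lower bounds use large vocabularies and prompt sets, and they require $d$ to exceed a squared logarithm. Noisy verifiers and repeated queries to a chosen prompt remain to be treated.

## A. Proofs from Section 4

### A.1 Proof of Theorem 4.3(a)

For the bound in expectation, take $B=\infty$ and $\varepsilon=d/n$. For the bound in probability, take $\varepsilon=(2d+2B\log(1/\delta))/n$.

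The function $V^B_\bullet$ is convex and nonincreasing. It is finite on $[0,\infty)$, because a splitting into point masses has zero entropy. It therefore has a subgradient $-\lambda\le0$ at $\varepsilon$. Every splitting $S$ of a member of $\mathcal P$ has $m(S)\ge V^B_\bullet(\mathcal E^B_\bullet(S))$, and so
$$m(S)+\lambda\mathcal E^B_\bullet(S)\ge V^B_\bullet(\varepsilon)+\lambda\varepsilon.\tag{2}$$

**The learner.** Let $\mathcal R_i$ be the set of functions consistent with the first $i-1$ observations. Let $\widehat Q_{i,\tau}$ be the law of $R(\tau)$ for $R$ uniform on $\mathcal R_i$. For $R\in\mathcal R_i$, define the finite loss
$$\mathrm{loss}_i(R,\tau):=\min\{B,\log(1/\widehat Q_{i,\tau}(R(\tau)))\}.$$
At each prompt $x$, choose a pair $(\pi_i(\cdot\mid x),\pi_i'(\cdot\mid x))$ that maximizes
$$\min_{R\in\mathcal R_i\text{ admissible}}\Big\{\mathbb E_{\tau\sim\pi}[R(\tau)]+\lambda\,\mathbb E_{\tau\sim\pi'}[\mathrm{loss}_i(R,\tau)]\Big\}.\tag{3}$$
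Here $\pi$ ranges over distributions on the support of $\pi_b(\cdot\mid x)$. Online, $\pi'$ has the same range. Offline, $\pi'$ is fixed to $\pi_b(\cdot\mid x)$. Round $i$ uses $\tau_i\sim\pi_i'(\cdot\mid x_i)$, and the output is the mixture $\hat\pi=\frac1n\sum_i\pi_i$.

**The value of the game.** Take any distribution over the admissible members of $\mathcal R_i$, and let $Q_\tau$ be the resulting law of $R(\tau)$. Since $\mathcal P$ is convex, $S=(\pi_b(\tau\mid x),Q_\tau)_\tau$ is a splitting of a member of $\mathcal P$. The expected loss at $\tau$ is at least $\mathrm{Ent}_B(Q_\tau)$. The best response $(\pi,\pi')$ therefore earns at least $m(S)+\lambda\mathcal E^B_\bullet(S)$. By von Neumann's minimax theorem and (2), the maximum of (3) is at least $V^B_\bullet(\varepsilon)+\lambda\varepsilon$.

Put $X_i:=\mathrm{loss}_i(R^\star,\tau_i)$, and let $\bar X_i$ be its conditional mean given the first $i-1$ rounds. Taking $R=R^\star$ in (3) and averaging over $x$ and $i$ gives
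$$J(\hat\pi)\ge V^B_\bullet(\varepsilon)+\lambda\Big(\varepsilon-\frac1n\sum_i\bar X_i\Big).$$

**The total loss.** Since $X_i\le\log(|\mathcal R_i|/|\mathcal R_{i+1}|)$, we always have $\sum_iX_i\le d$. Taking expectations proves the first claim.

For finite $B$, the inequality $e^{-y}\le1-y/2$ on $[0,1]$ shows that $\exp\big(\sum_{i\le k}(\bar X_i/2-X_i)/B\big)$ is a supermartingale in $k$. By Markov's inequality, $\sum_i\bar X_i\le2d+2B\log(1/\delta)=n\varepsilon$ with probability at least $1-\delta$. This proves the second claim. ∎

### A.2 Proof of Theorem 4.3(b)

Let $L:=\lceil(8nH/\gamma)^2\rceil$, so that $\ell=\log L>4$. Choose $(\alpha_k,S_k)_k$ with
$$\sum_k\alpha_k\mathcal E_\bullet(S_k)\le\varepsilon,\qquad\sum_k\alpha_km(S_k)\le V_\bullet(\varepsilon)+\gamma/2.$$
By Carathéodory's theorem in the plane, three values of $k$ suffice.

**Step 1: a large admissible family.** The prompt set $\mathcal X$ has $L$ prompts of each type $k$, each of probability $\alpha_k/L$. The tokens are all maps $a:\mathbb Z_L\to\mathcal Y$, where $\mathbb Z_L=\{0,\dots,L-1\}$.

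Consider a prompt of type $k$ and write $S_k=(w_j,Q_j)_j$. Let $\psi_j:[0,1)\to\mathcal Y$ take each value $y$ on a half-open interval of length $Q_j(y)$. The base policy draws $j$ with probability $w_j$ and draws $v$ uniformly from $[0,1)$. Its first token is the map
$$a(s)=\psi_j\big((v+s/L)\bmod1\big),$$
and its remaining tokens are fixed.

For $\theta\in\mathbb Z_L^{\mathcal X}$, set $R_\theta(\tau):=a_1(\theta_x)$. In this definition, a first token that $\pi_b$ cannot emit at $x$ is treated as the zero map. The return $R_\theta$ is realized by paying reward one at each step from $H+1-a_1(\theta_x)$ onward. For fixed $\theta$, the point $(v+\theta_x/L)\bmod1$ is uniform. So $R_\theta$ has law $\sum_jw_jQ_j$ under $\pi_b(\cdot\mid x)$, and it is admissible.

Let $Q^a$ be the law of $a(s)$ for uniform $s\in\mathbb Z_L$. If $a$ arises from component $j$, counting grid points in intervals gives $|Q^a(y)-Q_j(y)|\le1/L$ for all $y$. We use the standard inequality $|b\log b-b'\log b'|\le|b-b'|\log(1/|b-b'|)$ for $b,b'\in[0,1]$ with $|b-b'|\le1/2$ (Cover and Thomas, 2006, proof of Theorem 17.3.3). We obtain
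$$\mathbb E_{Q^a}[y]\le\mathbb E_{Q_j}[y]+\frac{H^2}L,\qquad \mathrm{Ent}(Q^a)-\mathrm{Ent}(Q_j)\le\frac{(H+1)\ell}L\le\frac1n.\tag{4}$$

**Step 2: a small subfamily.** Put $A:=n\varepsilon+1$ and
$$\beta:=\exp\big(-\ell-(\sqrt A+\ell)^2\big),\qquad M:=\lceil6L^4/\beta\rceil.$$
Let $U$ be the uniform law on $\mathbb Z_L^{\mathcal X}$, and let $\widehat U$ be the empirical law of $M$ independent draws from $U$. Call a product set $\prod_xE_x$ a *box*. There are at most $2^{3L^2}$ boxes.

For a box with $U(E)\ge\beta$, the multiplicative Chernoff bound shows that $\widehat U(E)<(1-1/L)U(E)$ has probability at most $e^{-M\beta/(2L^2)}\le e^{-3L^2}$. By a union bound, we can fix draws for which
$$\widehat U(E)\ge(1-1/L)\,U(E)\quad\text{for every box with }U(E)\ge\beta.\tag{5}$$
Let $\mathcal R$ consist of the corresponding functions $R_\theta$. Since $M\le L^5/\beta$ and $\ell>4$,
$$\log|\mathcal R|\le6\ell+(\sqrt{n\varepsilon}+1+\ell)^2\le(\sqrt{n\varepsilon}+2\ell)^2\le d.$$

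**Step 3: comparing the two priors.** Fix a learner for this class. Extend it arbitrarily to observations that are inconsistent with $\mathcal R$. Draw a test prompt $x_0\sim\rho$ and a trace $\tau_0\sim\hat\pi(\cdot\mid x_0)$, and put $Y:=R_\theta(\tau_0)$.

Condition on all randomness other than $\theta$, namely the prompts, the offline traces and the random seeds. Partition the values of $\theta$ into cells according to the $n$ observed returns and the value of $\theta_{x_0}$. Within a cell the queried traces are fixed, and each observation constrains one coordinate of $\theta$. So each cell is a box, and $Y$ is constant on it.

Call a cell *small* if its $U$-mass is below $\beta$. By (5), the total variation distance between $U$ and $\widehat U$ on this partition is at most $1/L$ plus the $U$-mass of the small cells. Removing the conditioning gives
$$\mathbb E_{\widehat U}[Y]\le\mathbb E_U[Y]+H\big(1/L+\mathbb P_U[\text{the cell is small}]\big).\tag{6}$$

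**Step 4: the product prior.** Couple the interaction under $U$ with an ideal one that draws a fresh uniform $\theta_x$ at every occurrence of a prompt. The two agree unless $x_0,\dots,x_n$ contain a repeat, which has probability at most $n^2/L$. By (4),
$$\mathbb E_U[Y]\le\sum_k\alpha_km(S_k)+H^2/L+Hn^2/L.\tag{7}$$

In the ideal interaction, let $X_i:=\log(1/Q^a(y))$, where $a$ and $y$ are the first token and the return in round $i$. Then $0\le X_i\le\ell$. By (4), its conditional mean given the earlier rounds is at most $\sum_k\alpha_k\mathcal E_\bullet(S_k)+1/n\le A/n$. Offline, this holds because component $j$ is drawn with probability $w_j$. Online, it holds because $\mathcal E_{\rm on}$ bounds the entropy of every component.

For $s\in(0,1]$, convexity and $e^s-1\le s(1+s)$ now give $\mathbb E\exp(s\sum_iX_i/\ell)\le\exp(s(1+s)A/\ell)$. Take $s=\min\{1,\ell/\sqrt A\}$. With probability at least $1-1/L$,
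$$\sum_iX_i\le(1+s)A+\ell^2/s\le(\sqrt A+\ell)^2.$$
When the prompts are distinct, the realized cell has $U$-mass $\exp(-\ell-\sum_iX_i)$. So the cell is small with probability at most $(n^2+1)/L$.

Combining this with (6) and (7) yields
$$\mathbb E_{\widehat U}[Y]\le V_\bullet(\varepsilon)+\gamma/2+5n^2H^2/L\le V_\bullet(\varepsilon)+\gamma.$$
The left side is an average of $\mathbb E[J(\hat\pi)]$ over $R^\star\in\mathcal R$, so some $R^\star$ satisfies the claim. ∎

Tokens after position $H$ affect no return. When applying this construction, we can therefore give $T$ any prescribed conditional law on the event $\{T>H\}$.

## B. Proofs from Section 5

### B.1 Proof of Proposition 5.2

Let $\eta_x:=\mathbb P_{\pi_b}[\widehat R\ne R^\star\mid x]$ and $\eta:=\mathbb E_\rho[\eta_x]$. A function with disagreement probability $a$ is consistent with the data with probability at most $e^{-na}$. By a union bound, with probability at least $1-\delta$,
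$$\eta\le(d+\log(1/\delta))/n.\tag{8}$$

Put $\alpha:=c_-f(u)/2$. Write $\hat\pi(\cdot\mid x)=g_x\pi_b(\cdot\mid x)/\alpha$, where $0\le g_x\le1$ and $g_x$ has mean $\alpha$. Define the increasing concave function $\Psi(a):=\min\{2Ha,\ \mu\sqrt{c_2a}\}$. By $\bar T\le2H$ and Cauchy–Schwarz, every $[0,1]$-valued $g$ with mean at most $a$ satisfies $\mathbb E_{\pi_b}[g\bar T\mid x]\le\Psi(a)$.

Suppose that $\eta_x\le\alpha$. The traces with $H+1-\widehat R\le u\mu$ have mass at least $2\alpha-\eta_x\ge\alpha$, so the filter keeps only such traces. Separating correct from incorrect predictions gives
$$\mathbb E_{\hat\pi}[\bar T\mid x]\le u\mu+\Psi(\eta_x)/\alpha.$$
If $\eta_x>\alpha$, the same bound holds because the left side is at most $\Psi(\alpha)/\alpha$.

By Jensen's inequality, $\mathrm{Time}(\hat\pi)\le u\mu+\Psi(\eta)/\alpha$. This is at most $2u\mu$ whenever
$$\eta\le\max\{\alpha u/(2\xi),\ \alpha^2u^2/c_2\}\asymp f(u)p(u).$$
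The claim follows from (8). ∎

### B.2 Proof of Theorem 5.1(a)

By Cauchy–Schwarz, every $\pi\in\Pi_\kappa$ and every event $E$ satisfy
$$\mathbb P_{\rho,\pi}[E]\le\sqrt{(1+\kappa)\,\mathbb P_{\rho,\pi_b}[E]}.\tag{9}$$
Put $s:=q^{1/4}$. Choose a constant $\xi_0\le z_0$ such that $\xi\le\xi_0$ implies $s\le1/3$ and $s\sqrt{(1+\kappa)c_+}\le1/8$.

**Deficient regime: $\xi\le\xi_0$.** Applying (9) to $\{T\le H\}$ gives $J(\bar\pi_\kappa)\le H\sqrt{(1+\kappa)c_+q}\le sH/8$.

Let $E:=\{y\in\mathcal Y:y\ge H/2\}$, $F:=c_-q/D$ and $\mathcal P:=\{\nu:\nu(E)\ge F\}$. The true return is admissible, because $\mathbb P[T\le H/2]\ge c_-f(\xi/2)\ge F$. Set $B:=\log(1/s)\ge1$.

Consider a splitting with $m(S)\le sH/2$. Markov's inequality gives $a_j:=Q_j(E)\le s$. We claim that $\mathrm{Ent}_B(Q_j)\ge a_jB/2$. There are two cases for the predictor $\widehat Q$.

- If $\widehat Q(E)\le\sqrt s$, every outcome in $E$ has loss at least $B/2$.
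- Otherwise every outcome outside $E$ has loss at least $\sqrt s$. The expected loss is then at least $\sqrt s/2\ge sB/2\ge a_jB/2$.

Hence such a splitting has $\mathcal E^B_{\rm off}(S)\ge FB/2$. In a mixture with average entropy at most $FB/4$, these splittings have total weight at most $1/2$. It follows that $V^B_{\rm off}(FB/4)\ge sH/4$.

By Theorem 4.3(a), $J(\hat\pi)\ge sH/4$ with probability at least $1-\delta$ as soon as
$$n\ge\frac8F\Big(\frac dB+\log\frac1\delta\Big).$$
Since $F\asymp q$ and $B\asymp\log(e/q)$, our hypothesis ensures this. The gap is then at most $-sH/8\le-\sigma_\xi/8$.

**Balanced and ample regimes: $\xi>\xi_0$.** Choose a constant $u_0\le\xi_0$ with $(1+\kappa)c_+f(u_0)\le1/4$. By (9), the comparator has $T>u_0\mu$ with probability at least $1/2$. Since $u_0\mu\le H$, we get $\mathrm{Time}(\bar\pi_\kappa)\ge u_0\mu/2$.

Apply Proposition 5.2 with $u=u_0/8$. As $p(u)\ge u^2f(u)$, it needs only $O(d+\log(1/\delta))$ rollouts, uniformly in $\xi$. It gives $\mathrm{Time}(\hat\pi)\le u_0\mu/4$. The gap is therefore at most $-u_0\mu/4\le-u_0\sigma_\xi/4$. ∎

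### B.3 Proof of Theorem 5.1(b)

**The learner gains almost nothing.** Let $\nu$ be the return law induced by the given law of $T$, and take $\mathcal P=\{\nu\}$. Put $q_0:=\mathbb P[T\le H]$. Then $q_0\lesssim q$: this is the tail bound if $\xi\le z_0$, and otherwise $q$ is a constant.

The extreme points of the polytope of laws with a given mean have at most two atoms. So the law of the return conditioned on success is a finite mixture of laws $Q_j'$ that share its mean and have at most two atoms. The laws $Q_j:=(1-q_0)\delta_0+q_0Q_j'$ form a splitting of $\nu$. Each has mean $J(\pi_b)$, and
$$\mathrm{Ent}(Q_j)\le\mathsf h(q_0)+q_0\log2\le2\phi(q_0)=:\varepsilon\lesssim\phi(q).$$
Therefore $V_{\rm on}(\varepsilon)\le J(\pi_b)$.

Apply Theorem 4.3(b) with $\gamma=\sqrt q$. For small $c$ we have $n\varepsilon\le d/4$ and $n\le d/q$. Then $\ell\le2\log(9dH/q^2)$, which is at most $\sqrt d/4$ for large $C$. The theorem applies and gives $\mathbb E[J(\hat\pi)]\le J(\pi_b)+\sqrt q$ for some $R^\star$.

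**The comparator gains order $\sigma_\xi$.** Choose a constant $u_1\le1$ with $c_+f(u_1z_0)\le1/2$, and put $t:=u_1\bar z\mu/4$. For large $C$ we have $t\ge1$. Since $4t\le H$ and $\mathbb P[T\le4t]\le1/2$, we have $\mathbb E[\bar T]\ge2t$. By doubling, $F:=\mathbb P[T\le t]\gtrsim q$. In particular, every regular law has $\mathbb V[\bar T]\ge Ft^2\gtrsim\sigma_\xi^2$.

Let $s:=\min\{1,\sqrt{\kappa F}\}$. The policy $(1-s)\pi_b+s\,\pi_b(\cdot\mid x,T\le t)$ has $\chi^2$ divergence $s^2(1/F-1)\le\kappa$. It improves on $\pi_b$ by at least $st\ge c'\sigma_\xi$ for a constant $c'>0$. Finally, $\sqrt q\le c'\sigma_\xi/2$ once $\min\{H,\mu\}\ge2/c'$. So the expected gap is at least $c'\sigma_\xi/2$. ∎

### B.4 Proof of Proposition 5.3

Work in $L^2(\rho\otimes\pi_b)$ and represent a policy by its density $w=\pi/\pi_b$. Let $Z:=R^\star-\mathbb E_{\pi_b}[R^\star\mid x]$. On $\Pi_\kappa$ we have $J(\pi)-J(\pi_b)=\langle w-1,Z\rangle\le\sqrt\kappa\,\sigma_b$. Equality holds at $\bar w=1+\sqrt\kappa Z/\sigma_b$, which is nonnegative by hypothesis.

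Let $\hat w$ be the learner's density and let $\Delta$ be its gap. Expanding the square gives
$$\|\bar w-\hat w\|^2\le2\kappa-\frac{2\sqrt\kappa}{\sigma_b}(\sqrt\kappa\,\sigma_b-\Delta)=\frac{2\sqrt\kappa\,\Delta}{\sigma_b}.$$
Since $\hat w$ is optimal for $\widehat R$,
$$\Delta\le\langle\bar w-\hat w,R^\star-\widehat R\rangle\le\|\bar w-\hat w\|\,H\sqrt\eta.$$
Together these give $\Delta\le2\sqrt\kappa H^2\eta/\sigma_b$. Now apply (8). ∎

## C. Proofs from Section 6

In C.1–C.3 we describe laws in terms of $\bar T$. We write $t(S):=H+1-m(S)=\min_j\mathbb E_{Q_j}[\bar T]$.

Each $I_\bullet$ is nondecreasing and satisfies $I_\bullet(u)\lesssim I_\bullet(u/2)$. Changing $u$ by a bounded factor therefore changes $u/I_\bullet(u)$ by a bounded factor. The same then holds for $N_\bullet(z)$ as a function of $z$.

### C.1 Preliminary Lemma

Let $\mathcal P_\xi$ be the convex set of laws with $\mathbb E[\bar T^2]\le c_2\mu^2$ and $\mathbb P[\bar T\le t]\ge c_-f(t/\mu)$ for $1\le t\le\bar z\mu$. It contains the truncation of every regular law.

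**Lemma C.1 (Slow splittings have large entropy).** Let $S$ split a member of $\mathcal P_\xi$, and let $1/\mu\le u\le\bar z$. If $t(S)\ge2u\mu$, then $\mathcal E_\bullet(S)\gtrsim I_\bullet(u)$.

*Proof.* Put $t:=u\mu$, $a_j:=Q_j(\bar T\le t)$ and $F:=\sum_jw_ja_j\ge c_-f(u)$. Let $\mathcal G:=\{j:a_j>1/2\}$.

Suppose first that $\sum_{j\notin\mathcal G}w_ja_j\ge F/2$. For $j\notin\mathcal G$ we have $\mathrm{Ent}(Q_j)\ge\mathsf h(a_j)\ge\phi(a_j)/3\ge a_j/3$. Hence $\mathcal E_{\rm off}(S)\ge F/6\gtrsim I_{\rm off}(u)$. Also, some $j\notin\mathcal G$ has $a_j\ge F/2$, so $\mathcal E_{\rm on}(S)\ge\phi(F/2)/3\gtrsim I_{\rm on}(u)$.

Otherwise $\mathcal G$ has weight at least $F/2$. By Markov's inequality, the components with $\mathbb E_{Q_j}[\bar T^2]>4c_2\mu^2/F$ have weight at most $F/4$. Remove them from $\mathcal G$, which leaves weight at least $F/4$.

Each remaining component satisfies $\mathbb E_{Q_j}[\bar T\,\mathbb I\{\bar T>t\}]\ge t(S)-t\ge t$. Bounding the left side by $\bar T\le2H$, and separately by Cauchy–Schwarz, we obtain
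$$\frac12>1-a_j\ge\max\Big\{\frac t{2H},\ \frac{t^2F}{4c_2\mu^2}\Big\}\gtrsim p(u).$$
These components thus have entropy $\gtrsim\phi(p(u))$. It follows that $\mathcal E_{\rm off}(S)\gtrsim f(u)\phi(p(u))$ and $\mathcal E_{\rm on}(S)\gtrsim\phi(p(u))\ge I_{\rm on}(u)$. ∎

### C.2 Proof of Theorem 6.1(a)

Take $\mathcal P=\mathcal P_\xi$. Put $A:=\max\{2,\sqrt{c_2}/z_0\}$ and $z':=z/(2A)$, which is at least $1/\mu$ for large $C$. Every splitting has $t(S)\le\min\{2H,\sqrt{c_2}\,\mu\}\le A\bar z\mu$, so $u:=t(S)/(A\mu)\le\bar z$.

If $u\ge z'$, the definition of $N_\bullet$ and Lemma C.1 give
$$u/z'\le N_\bullet(z')I_\bullet(u)\le C'N_\bullet(z)\,\mathcal E_\bullet(S)$$
for a constant $C'$. If $u<z'$, then $t(S)<z\mu/2$. In both cases,
$$t(S)\le\frac{z\mu}2\big(1+C'N_\bullet(z)\,\mathcal E_\bullet(S)\big).$$
This inequality is affine in $\mathcal E_\bullet(S)$, so it can be averaged over mixtures of splittings. For $n\ge C'dN_\bullet(z)$ it yields $H+1-V_\bullet(d/n)\le z\mu$. Theorem 4.3(a) completes the proof. ∎

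### C.3 Proof of Theorem 6.1(b)

Choose a constant $c'\le1/4$ with $c_+f(c'z_0)\le1/2$, and assume $z\le c'\bar z/6$. Take a near-maximizer in the definition of $N_\bullet(z)$ and clip it to $[6z,c'\bar z]$. This changes it by a bounded factor, so the resulting point $u$ satisfies $u/(zI_\bullet(u))\gtrsim N_\bullet(z)$.

Let $\nu_0$ be a regular law of $T$ with mean $\mu$. Put $t:=u\mu$, $b:=p(u)\le1/4$ and $F:=\nu_0(T\le t)\le c_+f(u)\le1/2$. We construct two splittings.

**Hidden fast traces.** Split the truncation of $\nu_0$ into the components $F\delta_y+(1-F)\delta_{y'}$. Here $y$ and $y'$ are drawn independently from the laws of $\bar T$ given $\bar T\le t$ and given $\bar T>t$. Then $t(S)\ge t/2$ and $\mathcal E_{\rm on}(S)=\mathsf h(F)\lesssim\phi(f(u))$.

**Hidden slow traces.** Let $t':=\lceil t/b\rceil$. Since $b\ge u/\xi$, we have $t<t'\le\min\{H,2t/b\}$. Define
$$\beta:=2bF\le\min\{F,1/4\},\qquad\nu:=(1-\beta)\nu_0+\beta\delta_{t'}.$$
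The law $\nu$ is regular with the constants stated in the theorem, for the following reasons.

- Its distribution function lies between $3/4$ and $2$ times that of $\nu_0$, because $\beta\le F$ and $t'>t$.
- Its mean lies between $3\mu/4$ and $\mu+4Ft\le2\mu$.
- Its second moment increases by at most $\beta t'^2\le8Ft^2/b\le8c_+\mu^2$, because $b\ge u^2f(u)$.

Split the truncation of $\nu$ as follows. For each $y\le t$ with $\nu(y)>0$, use the component $(1-b)\delta_y+b\delta_{t'}$ with weight $\nu(y)/(1-b)$. These components use all the mass on $[1,t]$, and mass at most $2bF=\beta$ at $t'$. Split the remainder into point masses, all of which lie above $t$. Since $bt'\ge t$, we obtain
$$t(S)\ge t,\qquad\mathcal E_{\rm off}(S)\le2F\,\mathsf h(b)\lesssim I_{\rm off}(u),\qquad\mathcal E_{\rm on}(S)\le\phi(p(u)).$$

**Conclusion.** Use the first splitting if the protocol is online and $f(u)\le p(u)$. Otherwise use the second. In each case $t(S)\ge u\mu/2$ and $\mathcal E_\bullet(S)\lesssim I_\bullet(u)$.

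Let $\mathcal P$ contain only the law that was split. Give $S$ weight $6z/u\le1$, and give the remaining weight to the splitting into point masses. This shows that $H+1-V_\bullet(\varepsilon)\ge3z\mu$ for some $\varepsilon\lesssim1/N_\bullet(z)$.

Take $\gamma=1$. The hypotheses ensure $n\varepsilon\le d/4$ and $\ell\le\sqrt d/4$. Theorem 4.3(b) then gives $\mathbb E[\mathrm{Time}(\hat\pi)]\ge3z\mu-1>z\mu$. ∎

### C.4 Proof of Corollary 6.2

Note that $G=1/p(z)$. Let $u=yz$ with $y\ge1$. Then $y\,p(z)\le p(u)\le y^{K+2}p(z)$, and so
$$\frac{\log(e/p(z))}{\log(e/p(u))}\le1+(K+2)\log y\le3y^K.$$
Since $f(u)=y^Kf(z)$, it follows that $I_{\rm off}(u)\ge yI_{\rm off}(z)/3$. Therefore $1/I_{\rm off}(z)\le N_{\rm off}(z)\le3/I_{\rm off}(z)$, which is the first claim.

Similarly, $I_{\rm on}(u)\ge\min\{f(u),p(u)\}\ge y\min\{f(z),p(z)\}$. Hence $1/I_{\rm on}(z)\le N_{\rm on}(z)\le\max\{z^{-K},G\}$, which gives the second claim. ∎

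### C.5 Proof of Theorem 6.3

Consider a splitting whose components have success probabilities $a_j$, and let $m:=\max_ja_j\ge q_b$.

**Offline.** Concavity gives $\mathsf h(a_j)\ge a_j\mathsf h(m)/m$, so $\mathcal E_{\rm off}(S)\ge q_b\mathsf h(m)/m$. With $y=2m-1$,
$$\log2-\mathsf h(m)=\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)}\le y^2\log2.$$
Equivalently, $\mathsf h(m)\ge4m(1-m)\log2$. Therefore
$$1-m\le\frac{\mathcal E_{\rm off}(S)}{4q_b\log2}.$$
Equality holds for the splitting with $a=1/2$ at weight $2q_b$ and $a=0$ otherwise. Its entropy is $2q_b\log2$.

**Online.** We have $\mathcal E_{\rm on}(S)\ge\mathsf h(m)$. By concavity, $\mathsf h(m)/(1-m)$ is nondecreasing in $m$. Therefore
$$1-m\le\frac{(1-q_b)\,\mathcal E_{\rm on}(S)}{\mathsf h(q_b)}.$$
Equality holds for the splitting with the single component $a=q_b$. Its entropy is $\mathsf h(q_b)$.

Both inequalities are linear, so they pass to mixtures and bound $1-V_\bullet(\varepsilon)$ from above for every $\varepsilon$. The splitting into point masses has $m=1$ and zero entropy. Mixing it with the respective equality case attains the bound throughout the stated range of $\varepsilon$. ∎
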